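# "What Is the Money Worth?" – The Value of Bets in a Sequential Market When Gaussian Forecasters Privately Know Their Precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fang, Stinchcombe and Whinston (2004) let forecasters choose their stakes, so that a firm can infer each precision and form the first-best forecast. We determine how much accuracy this buys over a sequential market with a fixed stake, in which each agent only posts a price. The state and the errors are Gaussian, the private precisions are i.i.d. from a known law on $[1,\infty)$, and risk-neutral Bayesian agents trade once each. If the precision $\tau$ has finite positive variance, the fixed-stake market needs exactly $(\gamma+o(1))\ln N$ extra agents to match $N$ bettors. Here $\gamma=E\operatorname{Var}(\tau\mid\sqrt\tau Z)/(E\tau)^2$, with $Z$ an independent standard normal. For Pareto precisions of any fixed index we find the order of the number of extra agents, and show that it is below $(e-1)N$ for large $N$. With the uniformly distributed variances of the original model, fixing the stake multiplies the mean squared error by $\Theta(\ln N)$ in a simultaneous market, but only by $1+\Theta(1/\ln N)$ in a sequential one.

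## 1. Introduction

A good forecast gives more weight to better sources. When only the sources know how good they are, it seems that a firm must elicit two things from each of them: an opinion and its quality.

Fang, Stinchcombe and Whinston (2004), hereafter FSW, do this with bets. The report reveals an agent's signal and the size of her stake reveals its precision. When everyone participates, their simultaneous and sequential markets both produce the first-best forecast. Later mechanisms also elicit a measure of quality for use in aggregation, including those of Frongillo, Chen and Kash (2015) and Luo, Pennock and Wang (2026). In Blume, Easley and O'Hara (1994), trading volume similarly conveys information about quality that prices do not.

A simpler design fixes the stake and lets each agent in turn move a public price, as in Hanson's (2003) market scoring rule. With known precisions, this reveals every signal. With private precisions, a given price move may come from an expert who disagrees slightly or from a novice who disagrees strongly. Later agents cannot tell which, and the public belief is no longer Gaussian.

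Earlier work on the speed of learning treats other frictions. Vives (1993) shows that noise in the observation of actions can slow the growth of public precision from $N$ to $N^{1/3}$. Mossel, Olsman and Tamuz (2010) and Dasaratha and He (2019) study Gaussian agents on networks, with known precisions. Compton and Valiant (2023) and Han, Shetty and Shkrob (2026) study unknown variances, but their statistician receives raw signals from sources who do not react to one another. To our knowledge, the loss caused by private precision in a sequence of exact Bayesian reports has not been determined. We answer three questions.

1. Does a market need variable stakes to approach the first best?
2. How many additional agents make up for fixing the stake?
3. How does the answer change when there are rare, very precise experts?

Suppose the precision is non-constant and has a finite mean. Fixing the stake then destroys asymptotic efficiency in a simultaneous market, but not in a sequential one. The reason is that an agent moves the price by an amount roughly proportional to her precision times her disagreement with it. She applies the correct weight herself.

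Our main results measure the loss that remains. When the precision has finite variance, the bets of $N$ agents are worth $(\gamma+o(1))\ln N$ extra agents, for an explicit $\gamma$. For Pareto precisions we give upper and lower bounds of the same order at every index. The distribution used by FSW lies exactly at the boundary of asymptotic efficiency in this family.

Several tools are borrowed. Counting extra observations is the deficiency of Hodges and Lehmann (1970), and Bulow and Klemperer (1996) compare mechanisms in the same way. First-order efficiency is a relative of efficient recursive estimation (Sakrison 1965), and its proof uses a concavity bound familiar from Kalman filtering (Sinopoli et al. 2004). Measuring lost information by the conditional variance of the score goes back to Fisher; see Efron (1975). We also use the rectangle property of communication protocols (Kushilevitz and Nisan 1997) and the van Trees argument (Gill and Levit 1995).

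Section 2 gives the model and the results. Section 3 concludes. All proofs are in the Appendix.

## 2. Model and Analysis

### 2.1. The Model

A firm forecasts $X\sim N(0,1)$ under quadratic loss. Agent $i$ is risk neutral and privately observes her precision $\tau_i$ and her signal
$$S_i=X+Z_i/\sqrt{\tau_i}.$$
The $Z_i$ are standard normal, the $\tau_i$ have a commonly known law on $[1,\infty)$, and $X$ and all the $\tau_i,Z_i$ are independent. We write $(\tau,Z)$ for a generic pair and $m=E\tau$. FSW take $1/\tau\sim U[0,1]$.

Put
$$T_n=1+\sum_{i\le n}\tau_i,\qquad M_n=\frac1{T_n}\sum_{i\le n}\tau_iS_i .$$
Given the first $n$ signals and precisions, $X\sim N(M_n,1/T_n)$ (FSW, Lemma 2.1). The least mean squared error of any mechanism with $n$ agents is therefore
$$R_n^*=E[1/T_n].$$
Fully revealing bets attain it.

The FSW reward for a report $r$ and a bet $B$ is $2B^{1/2}[a-(r-X)^2]$. Once $B$ is fixed this is a quadratic score, and an agent reports her posterior mean.

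We write $a_N\asymp b_N$ when the ratio lies between two positive constants for all large $N$. Constants may depend on the law of $\tau$.

### 2.2. Simultaneous market with a fixed stake

In a simultaneous market, agent $i$ reports $r_i=\tau_iS_i/(1+\tau_i)$. Let $R_N^{\rm sim}$ be the mean squared error of the best forecast based on $r_1,\dots,r_N$.

**Proposition 2.1.**

1. *If $\tau$ is non-constant and $m<\infty$, then $\liminf R_N^{\rm sim}/R_N^*>1$.*
2. *If $1/\tau\sim U[0,1]$, then $R_N^{\rm sim}/R_N^*\asymp\ln N$.*

In a single round, then, bets matter to first order. In the FSW model they improve accuracy by an unbounded factor.

### 2.3. Sequential market with a fixed stake

The price starts at $p_0=0$, and agents arrive in index order. Agent $n$ sees the history $\mathcal F_{n-1}=\sigma(p_1,\dots,p_{n-1})$, posts $p_n$, and leaves. For a fixed $\beta>0$, her net payment is
$$\beta\big[(X-p_{n-1})^2-(X-p_n)^2\big].$$
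Her unique optimal report is
$$p_n=E[X\mid\mathcal F_{n-1},S_n,\tau_n].$$
Her expected gain is $\beta(p_n-p_{n-1})^2\ge0$, so she is willing to take part. The firm's total expected payment is at most $\beta$.

By the tower property, $p_n=E[X\mid\mathcal F_n]$. The last price is thus the best forecast that can be extracted from the whole history. Its error $R_n=E(X-p_n)^2$ is nonincreasing in $n$.

**Definition 2.1.** *The **value of the bets** of $N$ agents is*
$$\Delta(N)=\min\{k\ge0:R_{N+k}\le R_N^*\}.$$

**Lemma 2.2.** *Let $P_n=1/R_n$ and $\ell(P)=E[P\tau/(P+\tau)]$. Then $P_{n+1}\ge P_n+\ell(P_n)$. If $m<\infty$, then $R_N\sim R_N^*\sim1/(mN)$.*

The next result identifies the difference between the two errors.

**Proposition 2.2.** *Suppose $0<\operatorname{Var}\tau<\infty$, and put $\kappa=E\operatorname{Var}(\tau\mid\sqrt\tau Z)$. Then $\kappa>0$,*
$$R_N-R_N^*=\big(\kappa+o(1)\big)\frac{\ln N}{m^3N^2},\qquad\text{and}\qquad\Delta(N)=\Big(\frac{\kappa}{m^2}+o(1)\Big)\ln N .$$

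The constant has a simple interpretation. A late price move essentially reveals $\tau_n(S_n-p_{n-1})$, which is close to $\sqrt{\tau_n}Z_n$. So $\kappa$ is the uncertainty about an agent's precision that survives her trade. This uncertainty matters in proportion to the squared error of the current price. Agent $n$ therefore fails to transmit about $\kappa/(mn)$ units of precision, and these losses sum to a logarithm.

### 2.4. Sequential market with rare experts

Now let $\Pr(\tau>u)=u^{-\alpha}$ for $u\ge1$. A smaller $\alpha$ puts more of the information in the hands of a few agents. The FSW model is $\alpha=1$.

**Proposition 2.3.** *For each fixed $\alpha>0$, the following are the exact orders of magnitude as $N\to\infty$.*

| Index | $R_N/R_N^*-1$ | $\Delta(N)$ |
|---|---|---|
| $\alpha>2$ | $(\ln N)/N$ | $\ln N$ |
| $\alpha=2$ | $(\ln N)^2/N$ | $(\ln N)^2$ |
| $1<\alpha<2$ | $N^{1-\alpha}$ | $N^{2-\alpha}$ |
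| $\alpha=1$ | $1/\ln N$ | $N/\ln N$ |
| $0<\alpha<1$ | $1$ | $N$ |

*Moreover, for $0<\alpha<1$,*
$$\limsup_{N\to\infty}\frac{N+\Delta(N)}N\le\frac1{\alpha\,\Gamma(1+\alpha)\,\Gamma(1+1/\alpha)^\alpha}<e .$$

The fixed-stake market is thus asymptotically first best exactly when $\alpha\ge1$. For every $\alpha$ and all sufficiently large $N$, it does at least as well with $\lfloor eN\rfloor$ agents as any mechanism does with $N$.

## 3. Conclusion and Future Research

Variable stakes and sequential trading are largely substitutes. FSW value sequential trading because it lowers the subsidy. In their model it also recovers all but a $\Theta(1/\ln N)$ fraction of first-best accuracy without eliciting any precision. Bets remain valuable to first order when the forecast is needed in one round, or when the Pareto index is below one.

Our comparison concerns accuracy, since the subsidy of either design can be rescaled. The lower bounds apply to every forecast computed from the equilibrium prices. They do not apply to arbitrary one-number messages, because one real number can encode two.

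Two questions remain open. One is the value of the bets when agents trade in a fixed number of batches. The other is whether $\Delta(N)\le CN$ holds with a single constant for every $N$ and every law of $\tau$.

## Appendix: Proofs

Let $\mathcal G_n=\sigma(S_i,\tau_i:i\le n)$, which contains $\mathcal F_n$. Define
$$D_n=M_n-p_n,\qquad L_n=R_n-R_n^*,\qquad \xi_i=\sqrt{\tau_i}Z_i,$$
$$v_n=\operatorname{Var}(X\mid\mathcal F_n),\qquad w_n=E[1/T_n\mid\mathcal F_n],\qquad d_n=E[D_n^2\mid\mathcal F_n].$$
Since $X\sim N(M_n,1/T_n)$ given $\mathcal G_n$,
$$v_n=w_n+d_n,\qquad L_n=ED_n^2,\qquad T_n(M_n-X)=\sum_{i\le n}\xi_i-X.\tag{1}$$
We always have $T_n\ge n+1$. When $m<\infty$, put $\bar T_n=1+mn$ and note that $|T_n-\bar T_n|/T_n\le m$. The letters $c,C$ denote positive constants that may change from line to line.

### A.1. Proof of Lemma 2.2

Agent $n+1$ could report
$$p_n+\frac{v_n\tau_{n+1}}{1+v_n\tau_{n+1}}(S_{n+1}-p_n).$$
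Given $\mathcal F_n$ and $\tau_{n+1}$, this has mean squared error $v_n/(1+v_n\tau_{n+1})$. The function $g(v)=E[v/(1+v\tau)]$ is concave, so
$$R_{n+1}\le Eg(v_n)\le g(R_n).\tag{2}$$
Since $g(1/P)=P^{-1}(1-\ell(P)/P)$, we get $P_{n+1}\ge P_n+\ell(P_n)$. Also $P_0=1$ and $\ell\ge1/2$ on $[1,\infty)$, so $P_n\ge1+n/2$.

Let $m<\infty$. Then $m-\ell(P)=E[\tau^2/(P+\tau)]$, and Jensen's inequality gives $R_n^*\ge1/\bar T_n$. Therefore
$$0\le L_n\le R_n-\frac1{\bar T_n}\le\frac2{n^2}\sum_{j=0}^{n-1}E\frac{\tau^2}{1+j/2+\tau}.\tag{3}$$
The summands tend to zero by dominated convergence, so the right side is $o(1/n)$. ∎

If $E\tau^2<\infty$, (3) gives $L_n=O(n^{-2}\ln n)$.

### A.2. What a small price move reveals

The public belief is not exactly Gaussian. We must show that its small departures from normality do not let the price reveal much more about the precision.

**Lemma A.1.** *Fix a law of $\tau\ge1$ with $E\tau^2<\infty$, and let $\kappa=E\operatorname{Var}(\tau\mid\sqrt\tau Z)$. Let $\pi_n$ be laws with mean zero and positive variances $V_n\to0$, such that*
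$$V_n^{-1}\int_{|h|>\delta}h^2\,d\pi_n\to0\quad\text{for every }\delta>0.\tag{4}$$
*Let $H\sim\pi_n$ be independent of $(\tau,Z)$. Put $Y=\tau H+\sqrt\tau Z$ and $U_n=E[H\mid Y,\tau]/V_n$. Then:*

*(a) $E(\tau-f(U_n))^2\to E(\tau-f(\sqrt\tau Z))^2$ for every bounded measurable $f$.*

*(b) $\liminf V_n^{-1}E\operatorname{Var}(\sqrt\tau Z\mid U_n,H)\ge\kappa$.*

*Proof.* Let $Q$ be the law of $(\tau,\sqrt\tau Z)$, with coordinates $(t,y)$. The law of $(\tau,Y,H)$ has density $\Lambda=e^{yh-th^2/2}$ with respect to $Q\otimes\pi_n$. Hence $U_n=u_n(Y,\tau)$, where
$$u_n(y,t)=\frac{\int h\Lambda\,d\pi_n}{V_n\int\Lambda\,d\pi_n},\qquad \partial_yu_n=\frac{\int h^2\Lambda\,d\pi_n}{V_n\int\Lambda\,d\pi_n}-V_nu_n^2>0 .$$

Fix $t$ and let $y$ range over a compact set. The functions $\Lambda$ and $(\Lambda-1)/h$ are uniformly bounded, and tend uniformly to $1$ and $y$ as $h\to0$. Both $\pi_n$ and the probability measure $V_n^{-1}h^2\pi_n(dh)$ concentrate at zero. As $\int h\,d\pi_n=0$, it follows that
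$$\int\Lambda\,d\pi_n\to1,\qquad V_n^{-1}\int h\Lambda\,d\pi_n\to y,\qquad V_n^{-1}\int h^2\Lambda\,d\pi_n\to1 .$$
So $u_n\to y$ and $\partial_yu_n\to1$, locally uniformly in $y$.

Change variables and apply Scheffé's lemma for each $t$, then integrate over $t$. This shows that the image of $Q$ under $(t,y)\mapsto(t,u_n(y,t))$ converges to $Q$ in total variation. The same holds for the restriction $Q_K$ of $Q$ to $\{t\le K,|y|\le K\}$.

Since $H\to0$ in probability, the law of $(\tau,Y)$ also tends to $Q$ in total variation. Hence so does the law of $(\tau,U_n)$. The marginal of $\tau$ is fixed and square integrable, which gives (a).

For (b), work in $L^2(Q_K)$. Let $\Pi_n$ project onto the orthogonal complement of the functions of $u_n(y,t)$. We have $\sqrt\tau Z=Y-\tau H$, and $\Lambda\ge e^{-K\delta-K\delta^2/2}$ when $t\le K$, $|y|\le K$ and $|h|\le\delta$. Thus
$$\begin{aligned}E\operatorname{Var}(\sqrt\tau Z\mid U_n,H)&\ge e^{-K\delta-K\delta^2/2}\int_{|h|\le\delta}\|\Pi_ny-h\Pi_nt\|^2\,d\pi_n\\&\ge e^{-K\delta-K\delta^2/2}\,\|\Pi_nt\|^2\,\min_{x\in\mathbb R}\int_{|h|\le\delta}(h-x)^2\,d\pi_n .\end{aligned}$$
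The second step keeps only the component along $\Pi_nt$.

The minimum is $(1-o(1))V_n$, by (4) and the bound $|\int_{|h|\le\delta}h\,d\pi_n|\le V_n/\delta$. Next, $\|\Pi_nt\|^2=\inf_f\int(t-f(u_n))^2dQ_K$, and $f$ may be taken to have values in $[0,K]$. By total variation convergence, this tends to $\kappa_K=\inf_f\int(t-f(y))^2dQ_K$. With $Y_0=\sqrt\tau Z$,
$$\kappa_K=E\big[\mathbf 1_{|Y_0|\le K}\Pr(\tau\le K\mid Y_0)\operatorname{Var}(\tau\mid Y_0,\tau\le K)\big].$$
Fatou's lemma gives $\liminf_K\kappa_K\ge\kappa$. Let $n\to\infty$, then $\delta\to0$, then $K\to\infty$. ∎

**Application to the market.** Assume $m<\infty$. Let $\pi_n$ be the law of $H=X-p_{n-1}$ given $\mathcal F_{n-1}$. Then $V_n=v_{n-1}$ and $U_n=(p_n-p_{n-1})/v_{n-1}$.

By the law of large numbers and bounded convergence, $nw_n\to1/m$ in $L^1$. By (3), $nd_n\to0$ in $L^1$. Hence $nv_n\to1/m$ in probability.

Write $H=G+D_{n-1}$, where $G=X-M_{n-1}$ satisfies $EG^4\le3/n^2$. Considering which summand is larger gives $H^2\mathbf 1_{|H|>\delta}\le16G^4/\delta^2+4D_{n-1}^2$. So
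$$E[H^2;|H|>\delta]\le\frac{48}{\delta^2n^2}+4L_{n-1}.\tag{5}$$
By (3), condition (4) holds in probability. Every subsequence therefore has a further subsequence along which, almost surely, $nv_{n-1}\to1/m$ and (4) holds for all $\delta$.

If $E\tau^2<\infty$, apply the lemma conditionally on $\mathcal F_{n-1}$. Bounded convergence and Fatou's lemma give
$$E(\tau_n-f(U_n))^2\to E(\tau-f(\sqrt\tau Z))^2\quad\text{for bounded }f,\tag{6}$$
$$\liminf\ n\,E\operatorname{Var}(\xi_n\mid\mathcal F_n,X)\ge\kappa/m.\tag{7}$$

### A.3. Proof of Proposition 2.2

The conditional law of $\tau$ given $\sqrt\tau Z$ has a positive density with respect to its prior law. It is therefore nondegenerate, and $\kappa>0$.

**Lower bound.** We first derive an inequality that needs only $m<\infty$. Put $\eta_i=\xi_i-E[\xi_i\mid\mathcal F_i,X]$, and let $O_i=(X,(\tau_j,Z_j)_{j\ne i})$.

The pair $(\tau_i,Z_i)$ is independent of $O_i$. The price $p_i$ depends on $O_i$ only through $X,p_1,\dots,p_{i-1}$. All other prices are functions of $O_i$ and $p_i$. Consequently, for $i\le N$,
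$$E[\xi_i\mid\mathcal F_N,O_i]=E[\xi_i\mid\mathcal F_i,X].$$
For $j\le N$ with $j\neq i$, $\eta_j$ is measurable with respect to $(\mathcal F_N,O_i)$. Hence the $\eta_i$ are orthogonal. The squared distance of $\sum_{i\le N}\xi_i$ from $L^2(\mathcal F_N,X)$ is then $\sum_{i\le N}E\eta_i^2$.

Given the precisions, $\sum\xi_i-X$ is $N(0,T_N)$. By (1),
$$E\Big(M_N-X-\frac{\sum\xi_i-X}{\bar T_N}\Big)^2=E\frac{(T_N-\bar T_N)^2}{T_N\bar T_N^2}=R_N^*-\frac1{\bar T_N}.\tag{8}$$
Since $p_N$ and $X$ lie in $L^2(\mathcal F_N,X)$, the triangle inequality yields
$$\sqrt{L_N}\ge\frac1{\bar T_N}\Big(\sum_{i\le N}E\eta_i^2\Big)^{1/2}-\Big(R_N^*-\frac1{\bar T_N}\Big)^{1/2}.\tag{9}$$

With finite variance, (8) is $O(N^{-2})$. By (7), $\sum_{i\le N}E\eta_i^2\ge(\kappa/m-o(1))\ln N$. Thus $L_N\ge(\kappa-o(1))\ln N/(m^3N^2)$.

**Upper bound.** There are three steps.

*Step 1: estimating total precision from prices.* Fix a bounded $f$. With $u_i$ formed from the public belief $\pi_i$, let
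$$\psi_i(h)=E_{\tau,Z}\,f\big(u_i(\tau h+\sqrt\tau Z,\tau)\big).$$
This function is $\mathcal F_{i-1}$-measurable. The densities of $N(th,t)$ and $N(th',t)$ are within $\sqrt t\,|h-h'|$ in $L^1$. Hence $\psi_i$ has Lipschitz constant at most $\|f\|_\infty E\sqrt\tau$.

Let $\varphi$ be the standard normal density. Then
$$E[f(U_i)\mid\mathcal G_{i-1}]=\int\psi_i\big(D_{i-1}+z/\sqrt{T_{i-1}}\big)\varphi(z)\,dz .$$
Compare this with the $\mathcal F_{i-1}$-measurable variable $c_i=\int\psi_i(z/\sqrt{mi})\varphi(z)\,dz$. Their $L^2$ distance is at most
$$C\Big(\sqrt{L_{i-1}}+\big\|T_{i-1}^{-1/2}-(mi)^{-1/2}\big\|_2\Big)=o(i^{-1/2}).$$

The estimator $\hat T_n=\bar T_n+\sum_{i\le n}(f(U_i)-c_i)$ is $\mathcal F_n$-measurable, and
$$T_n-\hat T_n=\sum_{i\le n}\Big(\tau_i-f(U_i)-E[\tau_i-f(U_i)\mid\mathcal G_{i-1}]\Big)+\sum_{i\le n}\Big(c_i-E[f(U_i)\mid\mathcal G_{i-1}]\Big).$$
The second sum has norm $o(\sqrt n)$. The first is a martingale with second moment at most $\sum_{i\le n}E(\tau_i-f(U_i))^2$. Apply (6) and take the infimum over bounded $f$ to get
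$$E\operatorname{Var}(T_n\mid\mathcal F_n)\le(\kappa+o(1))n .$$

*Step 2: passing to the reciprocal.* The variables $(T_n-\bar T_n)^2/n$ are uniformly integrable, since by the central limit theorem they converge in law to a variable with the same mean. Write
$$\frac1{T_n}=\frac1{\bar T_n}-\frac{T_n-\bar T_n}{\bar T_n^2}+\frac{T_n-\bar T_n}{\bar T_n^2}\cdot\frac{T_n-\bar T_n}{T_n}.$$
The last factor is bounded and tends to zero in probability. The last term therefore has $L^2$ norm $o(n^{-3/2})$. Step 1 now gives
$$E(1/T_n-w_n)^2\le\frac{\kappa+o(1)}{m^4n^3}.\tag{10}$$

*Step 3: a recursion for the loss.* We have $R_{n+1}^*=Eg(1/T_n)$. By (1) and (2),
$$L_{n+1}\le E\big[g(w_n+d_n)-g(w_n)\big]+E\big[g(w_n)-g(1/T_n)\big].$$
Since $-2m\le g''\le0$, expansion at $w_n$ bounds the second term by $mE(1/T_n-w_n)^2$.

For the first term, put $a=1/(mn)$ and $z_n=(a-w_n)_+$. Integrating $g'(x)\le g'(a)+2m(a-x)_+$ gives
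$$g(w_n+d_n)-g(w_n)\le g'(a)d_n+2m\,z_n\min(z_n,d_n).$$
We have $n^3z_n^2\le E[(T_n-mn)^2/n\mid\mathcal F_n]$, so $n^3z_n^2$ is uniformly integrable. Also $n^{3/2}d_n\to0$ in $L^1$, by (3). Hence $E[z_n\min(z_n,d_n)]=o(n^{-3})$.

Finally, $g'(a)=E(1+a\tau)^{-2}\le1-2/n+3a^2E\tau^2$, and $a^2L_n=o(n^{-3})$. Combining these bounds with (10),
$$L_{n+1}\le\Big(1-\frac2n\Big)L_n+\frac{\kappa+o(1)}{m^3n^3}.$$
Multiply by $n(n-1)$ and sum. This gives $L_N\le(\kappa+o(1))\ln N/(m^3N^2)$.

**The value of the bets.** By (8), $R_n^*=1/(mn)+O(n^{-2})$. For $k=O(\ln N)$ we therefore have
$$R_{N+k}-R_N^*=\frac1{mN^2}\Big(\frac{\kappa}{m^2}\ln N-k+o(\ln N)\Big).$$
As $R_n$ is nonincreasing, the formula for $\Delta(N)$ follows. ∎

### A.4. Proof of Proposition 2.3

The case $\alpha>2$ is contained in Proposition 2.2. For $\alpha\le2$, put
$$b_N=\begin{cases}N,&\alpha>1,\\ N\ln N,&\alpha=1,\\ N^{1/\alpha},&\alpha<1.\end{cases}$$
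We show that $R_N\asymp R_N^*\asymp1/b_N$, that $L_N\asymp Nb_N^{-1-\alpha}$ for $\alpha<2$, and that $L_N\asymp(\ln N)^2/N^2$ for $\alpha=2$.

**Upper bounds.** For $1<\alpha<2$ the summands in (3) are $O(j^{1-\alpha})$. For $\alpha=2$ they are $O(j^{-1}\ln j)$. This gives the required bounds on $L_N$, and Lemma 2.2 gives the orders of $R_N$ and $R_N^*$.

For $\alpha=1$, integration gives $\ell(P)=\ln(1+P)$. Substituting $P_j\ge j/2$ into the recursion of Lemma 2.2 gives $P_n\ge cn\ln n$. Substituting again gives
$$1/R_N\ge N\ln b_N-O(N).$$
With probability at least $1-1/\ln N$, all $N$ precisions are at most $b_N$. Conditionally on this event, each has mean $\ln b_N/(1-1/b_N)$. Jensen's inequality on the event gives
$$1/R_N^*\le N\ln b_N+O(N).$$
Hence $R_N\sim R_N^*\sim1/b_N$ and $L_N=O(Nb_N^{-2})$.

For $\alpha<1$, as $P\to\infty$,
$$\ell(P)=\int_0^\infty\frac{P^2\Pr(\tau>u)}{(P+u)^2}\,du\sim\Gamma(1-\alpha)\Gamma(1+\alpha)P^{1-\alpha}.$$
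Lemma 2.2 then gives $\liminf(P_{n+1}^\alpha-P_n^\alpha)\ge\alpha\Gamma(1-\alpha)\Gamma(1+\alpha)$. So
$$R_n\le(1+o(1))\big(\alpha\Gamma(1-\alpha)\Gamma(1+\alpha)\,n\big)^{-1/\alpha}.$$
On the other hand, for every law of $\tau$,
$$R_N^*=\int_0^\infty e^{-\lambda}\big(Ee^{-\lambda\tau}\big)^N d\lambda.\tag{11}$$
Here $1-Ee^{-\lambda\tau}\sim\Gamma(1-\alpha)\lambda^\alpha$ as $\lambda\to0$. The integral outside any fixed neighborhood of zero is exponentially small. Thus
$$R_N^*\sim\Gamma(1+1/\alpha)\big(\Gamma(1-\alpha)N\big)^{-1/\alpha}.$$
These estimates give $L_N=O(1/b_N)$ and the stated bound on $(N+\Delta(N))/N$.

To compare that bound with $e$, use Stirling's inequality, which gives $\alpha\Gamma(1+1/\alpha)^\alpha\ge e^{-1}(2\pi)^{\alpha/2}$. Log-convexity of $\Gamma$ gives $\Gamma(1+\alpha)\ge e^{-0.58\alpha}$. The product exceeds $1/e$ because $\sqrt{2\pi}>e^{0.58}$.

**Lower bound for $\alpha=2$.** Let $s\le\sqrt n$ be a power of two. The event $\{s\le\tau_n<2s\}$ has probability $3/(4s^2)$. Conditionally on it, $\tau'=\tau_n/s$ has a nondegenerate law on $[1,2)$ that does not depend on $s$.

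Apply Lemma A.1(b) to $\tau'$ and $H'=\sqrt s\,(X-p_{n-1})$. Along any sequence $s=s_n\le\sqrt n$, its hypotheses hold in probability, by (5) with $\delta/\sqrt s$ in place of $\delta$. The conditional variance of $H'$ is $sv_{n-1}$, and $\xi_n=\sqrt s\sqrt{\tau'}Z_n$. As in (7), the expected conditional variance of $\xi_n$, given $\mathcal F_n$, $X$ and this event, is at least $cs^2/n$ for large $n$. The bound is uniform in $s$ because the sequence $s_n$ was arbitrary.

Revealing the dyadic interval of $\tau_n$ can only lower expected conditional variance. Summing over the intervals gives $E\eta_n^2\ge c(\ln n)/n$, so $\sum_{n\le N}E\eta_n^2\ge c(\ln N)^2$.

It remains to bound (8). Split $T_N-\bar T_N=A+B$ into the centered sums of $\tau_i\mathbf 1_{\tau_i\le N}$ and of $\tau_i\mathbf 1_{\tau_i>N}$. Then $EA^2\le2N\ln N$, $E|B|\le4$, and
$$\frac{(T_N-\bar T_N)^2}{T_N}\le\min\Big\{\frac{(A+B)^2}N,\ m|A+B|\Big\}\le\frac{4A^2}N+2m|B|.$$
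So (8) is $O(N^{-2}\ln N)$, and (9) gives $L_N\ge c(\ln N)^2/N^2$.

**Lower bound for $0<\alpha<2$.** The idea is that a single expert can hold a constant share of all information. Her price does not reveal that share, so later evidence cannot be weighted correctly against hers.

Write $b=b_N$. For $N/4<i\le N/2$, let
$$A_i=\{b\le\tau_i\le2b,\ \text{and }\tau_j<b\text{ for all }j\le N,\ j\ne i\}.$$
These events are disjoint, so it suffices to prove
$$E[D_N^2;A_i]\ge c\,b^{-1-\alpha}.\tag{12}$$

*Step 1: a good event.* Let $W=\sum_{i<j\le N}\tau_j$, and define
$$C_1=\{b/K\le T_{i-1}\le Kb,\ |D_{i-1}|\le K/\sqrt b\},\qquad C_2=\{b/K\le W\le Kb\}.$$
By the upper bounds, $E[1/T_{i-1}]$, $E[1/W]$ and $ED_{i-1}^2$ are all $O(1/b)$. Also
$$\Pr(T_N>Kb)\le\frac{1+NE\min(\tau,Kb)}{Kb},$$
which tends to zero as $K\to\infty$, uniformly in $N\ge3$. We can therefore fix $K$, independent of $i$ and of large $N$, so that $C_1$ and $C_2$ each fail with probability at most $1/20$.

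The event $C_3=\{\Pr(C_1\mid\mathcal F_{i-1})\ge1/2\}$ then fails with probability at most $1/10$. Since $b^\alpha\ge N$, the event $C_4=\{\tau_j<b\text{ for all }j\le N,\ j\ne i\}$ has probability at least $1/e$. So $C_1\cap\dots\cap C_4$ has probability at least $1/10$.

Condition on values of $\mathcal G_{i-1}$ and $(\tau_j)_{i<j\le N}$ in this intersection. Let $\bar S=W^{-1}\sum_{i<j\le N}\tau_jS_j$. The residuals $S_j-\bar S$ for $i<j\le N$ are conditionally independent of $(X,S_i,\tau_i,\bar S)$. Condition on them too.

From now on, measure the state, signals and prices from $p_{i-1}$ in units of $b^{-1/2}$, and measure precisions in units of $b$. Write $T,D,t$ for the rescaled $T_{i-1},D_{i-1},\tau_i$. Then $T,W\in[1/K,K]$ and $|D|\le K$. The variable $t$ has density at least $cb^{-\alpha}$ on $[1,2]$.

*Step 2: different experts post the same prices.* The public belief $\pi$ before agent $i$ is a mixture of the full-information Gaussian posteriors. By $C_3$, its density is at least $c$ on $[-1,1]$.

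An agent with signal $s$ and precision $t\in[1,2]$ posts the mean $r(s,t)$ of the law proportional to $e^{-t(s-x)^2/2}\pi(dx)$. For $s\ge0$, the contributions of $[1/2,1]$ and $(-\infty,1/4)$ give
$$\int(x-\tfrac14)e^{tsx-tx^2/2}\pi(dx)\ge ce^{ts/2}-Ce^{ts/4}.$$
With the symmetric estimate, this yields a constant $s_0$ such that $r(s_0,t)>1/4$ and $r(-s_0,t)<-1/4$ for all $t\in[1,2]$.

The derivative $\partial_sr$ equals $t$ times the posterior variance, so it is positive. It is at most $C$ for $|s|\le s_0$, because there the normalizing integral is at least $c$ and $x^2e^{-t(s-x)^2/2}$ is bounded. Hence each price $\rho\in[-1/4,1/4]$ is posted by each type $t\in[1,2]$ at a unique signal $s(\rho,t)\in[-s_0,s_0]$, and $\partial_\rho s\ge c$.

Given $t$, the pair $(S_i,\bar S)$ is Gaussian with mean $(D,D)$ and covariance $T^{-1}\mathbf 1\mathbf 1^\top+\operatorname{diag}(1/t,1/W)$. Its density is at least $c$ on $[-s_0,s_0]\times[-1,1]$. It follows that $(t,p_i,\bar S)$ has density at least $cb^{-\alpha}$ on the box
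$$[1,2]\times[-\tfrac14,\tfrac14]\times[-1,1].$$

*Step 3: they call for different final forecasts.* Under our conditioning, the final price is a function $\Phi(\rho,z)$ of $(p_i,\bar S)=(\rho,z)$. The first-best forecast is
$$M_N=\frac{TD+t\,s(\rho,t)}{T+t+W}+\omega(t)z,\qquad\omega(t)=\frac W{T+t+W}.$$
Fix $\rho$ and project onto the function $z$ in $L^2[-1,1]$. Since $\Phi$ does not depend on $t$,
$$\int_1^2\!\!\int_{-1}^1(M_N-\Phi)^2\,dz\,dt\ge\frac23\min_{x}\int_1^2(\omega(t)-x)^2dt\ge c.$$
The last inequality holds because $\omega'\le-c$ on $[1,2]$.

Integrate over $\rho$ and over the good event. Returning to the original units multiplies squared errors by $1/b$. This proves (12), and hence $L_N\ge cNb_N^{-1-\alpha}$.

**The value of the bets.** By exchangeability,
$$R_n^*-R_{n+1}^*\ge E\frac{\tau_{n+1}}{T_{n+1}^2}=\frac1{n+1}E\frac{T_{n+1}-1}{T_{n+1}^2}\ge\frac{R_{n+1}^*}{2(n+1)}.$$
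By (11), $R_n^*$ is convex in $n$, so $R_n^*-R_{n+1}^*\le2R^*_{\lfloor n/2\rfloor}/n$. Thus $R_N^*-R_{N+k}^*\asymp k/(Nb_N)$, uniformly for $1\le k\le N$.

In the same range $L_{N+k}\asymp L_N$, and
$$R_{N+k}-R_N^*=L_{N+k}-(R_N^*-R_{N+k}^*).$$
This gives $\Delta(N)\ge cNb_NL_N$. For $\alpha\ge1$ we have $b_NL_N\to0$, so it also gives $\Delta(N)\le CNb_NL_N$. For $\alpha<1$ the upper bound was proved above. ∎

### A.5. Proof of Proposition 2.1

We have $E[r_i\mid X]=\theta X$ with $\theta=E[\tau/(1+\tau)]\ge1/2$, and $Er_i^2\le1$. Averaging the $r_i/\theta$ shows that $R_N^{\rm sim}\le4/N$.

For the lower bound, let $\hat X=E[X\mid r_1,\dots,r_N]$ and $J=\sum_{i\le N}\xi_i-X$. In both parts of the proposition, $J\in L^{3/2}$ and $\hat X-X\in L^3$. Conditioning on $\mathcal G_N$ and using (1) gives $E[(\hat X-X)J]=1$.

Replace $J$ by its conditional expectation given $X$ and the reports. This equals $\sum_iE[\xi_i\mid X,r_i]-X$, and the summands are independent and centered given $X$. Cauchy–Schwarz gives
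$$R_N^{\rm sim}\ge\frac1{1+NI},\qquad I=E\big(E[\xi\mid X,r]\big)^2,$$
where $\xi,r$ belong to a generic agent. Note that $\xi=r+\tau(r-X)$.

For part 1, we have $m-I=E[(r-X)^2\operatorname{Var}(\tau\mid X,r)]$. This is positive, because $r\ne X$ almost surely and the conditional law of $\tau$ is equivalent to its prior law. Since $R_N^*\sim1/(mN)$, the claim follows.

For part 2, Section A.4 gives $R_N^*\sim1/(N\ln N)$, so it suffices to show $I<\infty$. Put $y=r-X$. The conditional density of $\tau$ on $[1,\infty)$ is proportional to
$$t^{-3/2}e^{-ty^2/2}\cdot(1+1/t)e^{-r^2/(2t)}.$$
For $t\ge t_0=1+r^2$, the factor after the dot lies in $[e^{-1/2},2]$. Conditioning on $\tau\ge t_0$ can only raise the mean. With $\lambda=t_0y^2/2$, we get
$$E[\tau\mid X,r]\le4t_0\,\frac{\int_0^\infty(1+u)^{-1/2}e^{-\lambda u}du}{\int_0^\infty(1+u)^{-3/2}e^{-\lambda u}du}\le Ct_0(1+\lambda^{-1/2}).$$
For the last step, when $\lambda\le1$ the numerator is at most $\sqrt{\pi/\lambda}$ and the denominator is at least $c$. The ratio is decreasing in $\lambda$, which covers $\lambda>1$.

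Hence $|E[\xi\mid X,r]|\le C(1+r^2)(1+|y|)$, which is square integrable. ∎
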